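# Diagonal cuts and resonators: the critical node sets of large grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan and Martínez locate the nodes whose failure most reduces the algebraic connectivity of a spatial network by prescribing the shape of the failed set, a ball, and optimizing its position. We ask what happens when the shape is free and the surviving network need only be connected. For an $n\times m$ grid with $m/n\to\alpha\in(0,1)$, we prove that the least algebraic connectivity reachable by removing $k=o(n)$ nodes is asymptotic to $\min\{\pi^2/n^2,\,27/(4k^3)\}$. The grid therefore has a sharp failure threshold at $3(n/2\pi)^{2/3}$ nodes, of the order of the cube root of its size. Above the threshold, the minimum is achieved by a corner chamber with a winding corridor. When $k\to\infty$ and $k^3\log n=o(n^2)$, the largest relative loss is asymptotic to $(2\pi/\sqrt3)\,k^2/(nm)$. Every critical set is then asymptotically a segment that leaves the boundary near the nodal line of the Fiedler vector, at an angle of $45^\circ$. The proof uses a sharp inequality between the half-plane capacity of a tree and its length.

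## 1. Introduction

Consensus on a network converges at a rate given by its algebraic connectivity $\lambda_2$. A set of $k$ nodes is critical if its removal lowers $\lambda_2$ as much as possible. For large nearest-neighbor networks, Krishnan and Martínez [1] replace the graph by a domain and the removed set by a ball. Their analysis places small critical balls on the nodal set of the second Neumann eigenfunction, and suggests looking for critical nodes among the zeros of the Fiedler vector.

Some restriction on the shape is unavoidable in the continuum, where a set of arbitrarily small area can make the eigenvalue arbitrarily small. In the network, however, every wall is at least one node thick. It therefore makes sense to ask which shape is critical, and how much damage it does. We answer both questions for the rectangular grid.

*Literature review.* The general bound $\lambda_2(G-S)\ge\lambda_2(G)-|S|$ of Fiedler [2] is vacuous on a large grid. Kirkland [3] studies the removal of a single node. In the continuum, the effect of a small Neumann hole of fixed shape is known from Ozawa [4] and, more generally, from Felli, Liverani and Ognibene [5]. It is at most of the order of the area of the hole. Random failures are treated in [6, 7]. For worst-case failures in grids, there are results on the largest surviving grid minor [8] and the largest component [9]. We know of no earlier determination of the worst-case algebraic connectivity.

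A chamber with a thin neck is a Helmholtz resonator, a classical source of small eigenvalues [10]. Its analogues among all graphs of given order maximize the hitting time [11] and the relaxation time [12]. Our constant $4/27$ comes from the same one-variable optimization as in [11]. The difficulty here is to prove that no planar arrangement does better.

Half-plane capacity has a geometric description up to constant factors [13]. Our sharp bound starts from the kernel comparison behind the classical length bound for the logarithmic capacity of an arc [14, §5.3], and uses Loewner's equation to handle branching. Our treatment of disconnected sets adapts the idea of Earnshaw's theorem [15].

*Statement of contributions.* Theorem 1 gives the minimal algebraic connectivity, with its sharp constant, for all $k=o(n)$. Theorem 2 is the capacity inequality for trees. Theorem 3 gives the sharp loss for $k\to\infty$ with $k^3\log n=o(n^2)$, together with the limiting shape and position of every critical set. Nothing is assumed about the shape or connectedness of the removed set.

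*Organization.* Sections 2 and 3 collect notation and background, and Section 4 states the problem. The results are in Section 5 and the extremal configurations in Section 6. Section 7 lists what remains open. The proofs are in the Appendix.

## 2. Notation

Let $G$ be the nearest-neighbor graph on the nodes $(i,j)$, $1\le i\le n$, $1\le j\le m$, and let $N=nm$. Limits are taken as $n\to\infty$ with $m/n\to\alpha\in(0,1)$. The integer $k\ge 1$ and the sets $S$ depend on $n$. Positive constants $c,C$ may depend on $\alpha$.

Edges point right or up. We write $\nabla$ for the difference operator from nodes to edges, $L=\nabla^*\nabla$ for the Laplacian of $G$, and $L^+$ for its pseudoinverse. The norm $\|\cdot\|$ is the unweighted $\ell^2$ norm, and a subscript $H$ restricts it to the nodes or edges of a subgraph $H$. Set
$$E_H(u)=\|\nabla u\|_H^2,\qquad \operatorname{Var}_H(u)=\min_{a\in\mathbb R}\|u-a\|_H^2,\qquad \lambda_2(H)=\min_{u\text{ nonconstant}} \frac{E_H(u)}{\operatorname{Var}_H(u)}.$$

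Two lattice points are *$*$-adjacent* if their $\ell^\infty$ distance is one. The *clusters* of a set are its $*$-connected components. Lengths of planar curves, including perimeters, are measured in the $\ell^\infty$ norm. We write $z=x+\mathrm iy$ for points of the upper half-plane $\mathbb H$, and $|z|$ for the Euclidean modulus.

## 3. Preliminaries

The eigenvectors of $L$ are products of cosines. In particular,
$$\lambda:=\lambda_2(G)=4\sin^2(\pi/2n)\sim\pi^2/n^2,\qquad \lambda_3(G)\ge(1+c)\lambda.$$
The edge-isoperimetric inequality for the grid states that
$$\text{at least } c\sqrt{|A|}\text{ edges of $G$ leave any set $A$ with }|A|\le N/2. \tag{1}$$
We also use the following case of [16, Theorem 4]. Let $U\subset G$ be $*$-connected and let $z\notin U$. Then the $*$-neighbors of $U$ that can be reached from $z$ in $G-U$ induce a connected subgraph of $G$.

**Lemma 1 (A priori bounds).** *For every edge $e$, we have $\|L^+\nabla^*\delta_e\|^2\le C\log n$. If $|S|\le k$ and $H=G-S$ is connected, then every function $f$ on $H$ satisfies*
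$$(\max f-\min f)^2\le C(k+\log n)E_H(f), \tag{2}$$
$$\operatorname{Var}_H(f)^{1/2}\le\lambda^{-1/2}E_H(f)^{1/2}+Ck\sqrt{\log n}\,\|f\|_\infty. \tag{3}$$

We next recall half-plane capacity; see [17, Chapters 3 and 4]. Let $K\subset\overline{\mathbb H}$ be a compact connected set that meets $\mathbb R$. Let $W_K(z)$ be the expected height at which Brownian motion from $z$ first hits $K\cup\mathbb R$. Then $0\le W_K\le y$, $W_K=y$ on $K$, and $W_K\to0$ at infinity. By definition, $\operatorname{hcap}K=\lim_{y\to\infty}yW_K(\mathrm iy)$.

The function $W_K$ is the potential of a positive measure $\mu$ on $K\cap\mathbb H$ for the Green kernel
$$\Gamma(z,z')=\tfrac12\log\Big(1+\frac{4yy'}{|z-z'|^2}\Big).$$
It has the least Dirichlet energy among functions equal to $y$ on $K\cup\mathbb R$, and
$$\operatorname{hcap}K=2\int y\,d\mu=\frac1\pi\int_{\mathbb H}|\nabla W_K|^2. \tag{4}$$
The slit map $(z+1)^{3/4}(z-3)^{1/4}=z-\frac3{2z}+\cdots$ has its tip at $3^{3/4}e^{\mathrm i\pi/4}$. By scaling,
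$$\operatorname{hcap}\,[0,(1+\mathrm i)r]=r^2/\sqrt3. \tag{5}$$
If $\operatorname{diam}K\le R$ and $\delta\le R$, the closed $\delta$-neighborhood $K^\delta$ of $K$ in $\overline{\mathbb H}$ satisfies
$$\operatorname{hcap}K^\delta\le\operatorname{hcap}K+CR^{3/2}\delta^{1/2}. \tag{6}$$
Indeed, Beurling's estimate gives $y-W_K\le C\sqrt{R\delta}$ on $K^\delta$, and this set is hit from $\mathrm iy$ with probability $O(R/y)$.

## 4. Problem formulation

Two nodes suffice to isolate a corner of $G$, so we consider failures that leave the network connected:
$$\Lambda_k=\min\{\lambda_2(G-S):\ |S|\le k,\ G-S\text{ connected}\}.$$
The minimizers are the *critical sets*.

Suppose $k\to\infty$. A sequence of sets $S$ is *nearly diagonal with foot $i_0=i_0(n)$* if, after possible reflections in the horizontal midline and in the column $i_0$, the measures
$$\frac1k\sum_{(i,j)\in S}\delta_{((i-i_0)/k,\ j/k)}$$
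converge weakly to the uniform probability measure on $\{(s,s):0\le s\le1\}$.

## 5. The most critical sets of nodes

### 5.1 The failure threshold

Removed nodes can enclose a chamber, and they can lengthen the route out of it. The following inequality is the sharp trade-off between these two uses.

**Lemma 2 (Chamber inequality).** *Let $k\to\infty$, $k=o(n)$ and $|S|\le k$, with $H=G-S$ connected. Fix $C_0$. If $f:H\to[0,C_0\sqrt k]$ satisfies $E_H(f)\le1$ and $|\{f>0\}|\le C_0k^2$, then*
$$\|f\|_H^2\le\tfrac4{27}k^3E_H(f)+o(k^3).$$

**Theorem 1 (Minimal algebraic connectivity).** *If $k=o(n)$, then*
$$\Lambda_k\sim\min\Big\{\frac{\pi^2}{n^2},\ \frac{27}{4k^3}\Big\}.$$

**Remark 1 (Implication of Theorem 1).** Put $k_*=3(n/2\pi)^{2/3}$. If $k/k_*\to\theta>0$, then $\Lambda_k/\lambda\to\min\{1,\theta^{-3}\}$. Thus $O(N^{1/3})$ failures can slow consensus by any given factor without disconnecting any node. Bisecting the grid takes of the order of $N^{1/2}$ failures.

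### 5.2 Critical sets below the threshold

For smaller $k$, the removed set acts by obstructing the gradient of the Fiedler vector. The best obstruction is identified by the following inequality.

**Theorem 2 (Half-plane capacity of trees).** *Let $T$ be a finite rooted metric tree of total length $\ell$. Let $d$ be the distance to the root, and $D=\max d$. Suppose that $\eta:T\to\overline{\mathbb H}$ is $1$-Lipschitz for the $\ell^\infty$ norm and maps the root to $\mathbb R$. Then*
$$\operatorname{hcap}\eta(T)\le\frac2{\sqrt3}\int_Td\ \le\ \frac{\ell^2-(\ell-D)^2}{\sqrt3}.$$
*For $T=[0,\ell]$ rooted at $0$, the value $\ell^2/\sqrt3$ is attained only by $\eta(s)=\eta(0)+(\pm1+\mathrm i)s$.*

To apply this to the grid, identify the node $(i,j)$ with the *cell* $[i-1,i]\times[j-1,j]$, and allow all $i\in\mathbb Z$. The corners of the cells form the lattice strip $\mathbb Z\times\{0,\dots,m\}$. Let $S$ be a set of fewer than $m$ cells. A square-summable function $w$ on the corners is *admissible* if it vanishes on the lines $y=0$ and $y=m$, and $w-y$ is constant on the four corners of each cell of $S$. The *polarizability* of $S$ is
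$$P(S)=\min\{\|\nabla w\|^2:\ w\text{ admissible}\}.$$
A cluster is *grounded* if it has a cell in row $1$ or row $m$, and *floating* otherwise.

**Lemma 3 (Submean property).** *Let $A$ be the union of the grounded clusters of $S$, and let $B=S\setminus A$. Then*
$$P(S)\le\frac14\sum_{e\in\{\pm e_1,\pm e_2\}}P\big(A\cup(B+e)\big).$$

Put $\kappa=\pi/\sqrt3$. The next two propositions concern the strip alone. They assume only that $k\to\infty$, $m/k\to\infty$ and $|S|\le k$.

**Proposition 1 (Maximal polarizability).** *If $k'$ cells of $S$ lie outside rows $1$ and $m$, then $P(S)\le\kappa k'^2+o(k^2)$, uniformly in $S$. The diagonal $\{(i_0+j,j):1\le j\le k\}$ has polarizability at least $\kappa k^2$.*

**Proposition 2 (Near-maximizers).** *If $P(S)\sim\kappa k^2$, then $S$ is nearly diagonal.*

For the rest of this section, assume that
$$k\to\infty,\qquad k^3\log n=o(n^2). \tag{7}$$
Then $\varepsilon:=\frac kn\sqrt{(k+\log n)\log n}$ tends to zero.

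**Lemma 4 (Size and localization of the minimizer).** *Assume (7) and $|S|\le k$. The minimizer $w$ for $P(S)$ satisfies*
$$\|\nabla w\|\le Ck,\qquad\|w\|_\infty\le Ck\sqrt{\log n},\qquad\|w\|\le C\varepsilon kn.$$
*Suppose that all but $o(k)$ cells lie within $o(n)$ of a column $i_0$. Then, for each $\delta>0$, the energy of $w$ at distance more than $3\delta n$ from that column is $o(k^2)$.*

**Theorem 3 (Critical sets are diagonal cuts).** *Assume (7). Then*
$$1-\frac{\Lambda_k}\lambda\sim\frac{2\pi}{\sqrt3}\,\frac{k^2}N.$$
*The diagonal $\{(\lfloor n/2\rfloor+j,j):1\le j\le k\}$ attains this relative loss asymptotically. Conversely, let $|S|\le k$ with $G-S$ connected. If $S$ attains this loss asymptotically, and in particular if $S$ is critical, then $S$ is nearly diagonal with foot $n/2+o(n)$.*

**Remark 2 (Implication of Theorem 3).** The nodal line of the Fiedler vector is the vertical midline. At the scale of the whole grid, Theorem 3 agrees with the location suggested in [1], and selects the two ends of that line. At its own scale, however, the critical set is neither round nor aligned with the nodal line. Its effect is quadratic in the number of nodes.

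## 6. Extremal configurations

*The resonator.* Let $k\to\infty$ with $k=o(n)$. Put $s=\lfloor2k/3\rfloor$, and let $q$ be the largest integer with $s+q^2+3q\le k$, so that $q^2\sim k/3$. Remove the following nodes:

- wall $0$, consisting of the nodes with $i+j=s+1$;
- walls $l=1,\dots,q$, consisting of the nodes with $i+j=s+1+3l$ and $j\le q$;
- a lid, consisting of the nodes with $j=q+1$ and $s+1<i+j\le s+1+3q$.

Then restore one node in each wall $l=0,\dots,q$ as a door, in row $2$ for even $l$ and in row $q-1$ for odd $l$.

The surviving graph $H$ is connected. Between consecutive walls lies a staircase path with $2q$ nodes. All but $O(1)$ of its edges are bridges that separate the chamber $\{i+j\le s\}$ from the bulk of the grid. There are $R\sim2k/3$ such bridges, and the chamber has $V\sim2k^2/9$ nodes.

Let $u(z)$ count the bridges of this kind that separate $z$ from the bulk. Then $E_H(u)=R$. Since $V=o(N)$, we have $\operatorname{Var}_H(u)\ge(1-o(1))VR^2$. Hence
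$$\lambda_2(H)\le\frac{1+o(1)}{VR}=(1+o(1))\frac{27}{4k^3}. \tag{8}$$

*Straight and diagonal cuts.* A vertical slit of height $k$ has half-plane capacity $k^2/2$. Under (7), the argument given below for the diagonal also applies to a cut of $k$ nodes running from the boundary along the nodal line. Its relative loss is asymptotic to $\pi k^2/N$. The diagonal does more damage by the factor $2/\sqrt3$.

## 7. Conclusions

Critical failures in a large grid act through two mechanisms. A small budget is best spent on an oblique cut, and a budget between $k_*$ and $o(n)$ on a resonator. Three questions remain open. Between the range (7) and the threshold $k_*$, we have proved $\Lambda_k\sim\lambda$ but have not determined the size of the loss. We have not classified the critical sets above the threshold. Finally, we do not know whether the diagonal is exactly critical for each fixed $k$ and all large $n$.

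## 8. Appendix

### Proof of Lemma 1

Index the normalized cosine eigenvectors by $(p,q)$. Their eigenvalues satisfy $\lambda_{pq}\ge c(p^2+q^2)/n^2$. Their entries are bounded by $2/\sqrt N$, and their differences along edges by $2\sqrt{\lambda_{pq}/N}$. Hence $\|L^+\nabla^*\delta_e\|^2$ and all effective resistances in $G$ are at most
$$\frac CN\sum_{(p,q)\ne(0,0)}\lambda_{pq}^{-1}\le C\log n.$$

Let $z,z'\in H$. The unit current $I$ from $z$ to $z'$ in $G$ is acyclic. It is therefore the mean of a random simple path that uses each edge $e$ with probability $|I_e|$. The $*$-neighbors of a cluster of $S$ all lie in the connected graph $H$, so they form a connected set by [16]. Reroute each passage through a cluster along this set, and erase loops.

The new path lies in $H$. It uses $e$ with a probability $p_e\le1$, and $p_e\le|I_e|$ for all but $O(k)$ edges. Now $|f(z)-f(z')|\le\sum p_e|\nabla_ef|$, and Cauchy–Schwarz gives (2).

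For (3), extend $f$ by zero to $S$. Up to a constant, $f=L^+\nabla^*\nabla f$. Apply the operator bound $\|L^+\nabla^*\|=\lambda^{-1/2}$ to the part of $\nabla f$ on $H$. Apply the single-edge bound to each of the at most $4k$ other edges. ∎

### Proof of Lemma 2

Fix a small $\delta>0$. In this proof, constants may depend on $C_0$ but not on $\delta$. The $o(\cdot)$ terms may depend on $\delta$, and $k$ is large in terms of $\delta$.

*Step 1: layers.* Let $b(t)$ count the edges of $H$ leaving $\{f>t\}$. Then $\int_0^\infty b=\sum_e|\nabla_ef|\le Ck$. We can therefore choose $t_j\in(j\delta\sqrt k,(j+1)\delta\sqrt k)$, $j\ge0$, with
$$\sum_jb(t_j)\le C\sqrt k/\delta.$$
Define layers $A_0=\{f\le t_0\}$ and $A_j=\{t_{j-1}<f\le t_j\}$. Their edge boundaries in $G$ have total size at most $4k+o(k)$. By (1), $\sum_{j\ge1}\sqrt{|A_j|}\le Ck$.

Call a layer *heavy* if $j=0$ or $|A_j|>\delta k^2$, and *light* otherwise. The light layers contain at most $C\sqrt\delta\,k^2$ nodes in total. There are at most $C/\sqrt\delta$ heavy layers, so the union $J$ of their defining intervals in $[0,\infty)$ has measure at most $C\sqrt{\delta k}$. Put
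$$M=\max J,\qquad V=|\{f>t_0\}|.$$

*Step 2: links.* Regard $\mathbb Z^2\setminus G$ as removed too, and consider the clusters of $\mathbb Z^2\setminus H$. Call a cluster *small* if it has at most $k^{1/4}$ nodes, and *large* otherwise. Let $U$ be the union of the large clusters, and let $\Omega=[1,n]\times[1,m]$. In this proof, unit squares have nodes as their vertices.

A unit square carries a *link* in two cases. If exactly one of its vertices is in $U$, the link is the diagonal that avoids this vertex. If exactly two are in $U$ and they are adjacent, the link is the opposite side. The ends of a link lie in $H$. Each edge lies in two squares, so the increments $\Delta f$ along links satisfy
$$\sum_{\text{links}}|\Delta f|^2\le4E_H(f). \tag{9}$$

To count links, build $U$ one node at a time from $\mathbb Z^2\setminus G$, which has $\operatorname{Per}\Omega$ links. A square gains a link only if it previously missed $U$. If the new node is adjacent to $U$, at most two squares gain a link. If it is only diagonally adjacent, at most three gain and one loses. Starting a new cluster adds four links, and we need to do this at most $k^{3/4}$ times. Thus
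$$\#\text{links}\le\operatorname{Per}\Omega+2k+o(k). \tag{10}$$

The squares that meet a given cluster make up one face of the plane graph $H$. Since $H$ is connected, this face is bounded by a single closed walk. For a large cluster, cutting off the corners at which the face has angle $90^\circ$ turns the walk into the links of that cluster. These links therefore form one closed polygon, which visits every node of $H$ adjacent to the cluster.

*Step 3: most levels are crossed twice.* Let $t\in(0,M)\setminus J$. Then $|\{f>t\}|>\delta k^2$. Suppose that no link joins $\{f>t\}$ to $\{f\le t\}$. Then the neighbors of each large cluster all lie on one side of $t$.

Add to $\{f>t\}$ the nodes of $S$ in those clusters whose neighbors all lie in $\{f>t\}$. A small cluster with neighbors on both sides has one of the $b(t)$ edges on its boundary walk, so there are at most $2b(t)$ such clusters. The enlarged set therefore has at most $9k^{1/4}b(t)$ boundary edges in $G$. By (1), $b(t)\ge c\sqrt\delta\,k^{3/4}$. Since $\int b\le Ck$, these levels have measure $o(\sqrt k)$.

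Every other level in $(0,M)\setminus J$ is crossed by at least two links, because the polygons are closed. Call a link *active* unless both its ends lie in the same heavy layer, and let $\ell$ be the number of active links. Only active links cross levels outside $J$. By (9) and Cauchy–Schwarz,
$$2\big(M-C\sqrt{\delta k}\big)\le\sum_{\text{active}}|\Delta f|\le2\sqrt{\ell E_H(f)}. \tag{11}$$

*Step 4: a relative isoperimetric inequality.* Let $A$ be a polygonal subset of an axis-parallel rectangle $Q$. Suppose that its relative perimeter $p$ is smaller than both sides of $Q$. We claim that
$$\min\{|A|,|Q\setminus A|\}\le p^2/2. \tag{12}$$

The length element is $\frac12(|d(x+y)|+|d(x-y)|)$. Along a closed curve of length $p'$, the ranges of $x+y$ and $x-y$ thus have total length at most $p'$. The curve encloses area at most $p'^2/8$. By reflection, an arc of length $p'$ with ends on one side or on two adjacent sides of $Q$ cuts off area at most $p'^2/2$.

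The relative boundary of $A$ splits into such loops and arcs. Modulo $2$, the indicator of $A$ is a constant plus the sum of the indicators of the regions they cut off. These regions therefore cover $A$ or its complement, which proves (12).

*Step 5: counting inactive links.* Assign each small cluster to the layer of one of its neighbors. By the boundary-walk argument of Step 3, at most $9k^{1/4}\sum b(t_j)=o(k)$ edges now join different layers. Call these edges *mixed*.

For each heavy $j$, let $D_j$ be the union of two kinds of pieces: the unit squares with four vertices in layer $j$, and the half-squares with three vertices in layer $j$ whose fourth vertex is in $U$. Each unit segment of $\partial D_j$ is a link with both ends in $A_j$, or a side of a square containing a mixed edge. Hence there are at least $\sum_j\operatorname{Per}D_j-o(k)$ inactive links.

A square of $\Omega$ that lies in no $D_j$ has a vertex in $S$, a vertex in a light layer, or a mixed edge. There are at most $C\sqrt\delta\,k^2$ such squares. Let $\Omega_h$ be the rectangle obtained by moving each side of $\Omega$ inward by $h$. By averaging, there is a non-integer $h<\delta^{1/4}k$ for which the $D_j$ cover all of $\partial\Omega_h$ except a length $C\delta^{1/4}k$.

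The set $\{f>t_0\}$ meets only $O(k)$ rows and columns, since each of them is contained in it or contains one of its boundary edges. Therefore $D_+=\bigcup_{j\ge1}D_j$ satisfies
$$|D_+\cap\Omega_h|\ge V-C\delta^{1/4}k^2.$$
Also $|\Omega_h\setminus D_0|=O(k^2)$ and $m/k\to\infty$. By (12), both $D_0$ and $D_+$ have relative perimeter at least $\sqrt{2V}-C\delta^{1/8}k$ in $\Omega_h$.

Intersecting with $\Omega_h$ does not increase perimeter, because projection onto $\Omega_h$ is $1$-Lipschitz. Consequently,
$$\sum_j\operatorname{Per}D_j\ge\sum_j\operatorname{Per}(D_j\cap\Omega_h)\ge\operatorname{Per}\Omega+2\sqrt{2V}-C\delta^{1/8}k.$$
Together with (10), this gives $\ell\le2k-2\sqrt{2V}+C\delta^{1/8}k$.

*Step 6: conclusion.* Nodes with $f>M$ lie in light layers, and $f\le\delta\sqrt k$ on $A_0$. Hence, by (11),
$$\|f\|_H^2\le VM^2+C\sqrt\delta\,k^3\le2V\big(k-\sqrt{2V}\big)E_H(f)+C\delta^{1/8}k^3.$$
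With $s=\sqrt{2V}$, the coefficient of $E_H(f)$ is $s^2(k-s)\le4k^3/27$. Since $\delta$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 1

The empty set and (8) give the upper bound. For the lower bound, let $|S|\le k$ with $H=G-S$ connected. Let $u$ have median zero and $E_H(u)=1$. We must show that
$$\operatorname{Var}_H(u)\le(1+o(1))Z,\qquad Z=\max\{\lambda^{-1},\,4k^3/27\}.$$
For $k\le\sqrt n$ this follows from (2) and (3). Assume $k>\sqrt n$, so that $|u|\le C\sqrt k$ by (2).

For $t\ge0$, let $V(t)=|\{u>t\}|$, and let $b(t)$ count the edges of $H$ leaving this set. By (1) and Cauchy–Schwarz,
$$b(t)+4k\ge c\sqrt{V(t)},\qquad\int_t^\infty b\le2\sqrt{V(t)}.$$
If $V(t+8/c)\ge(8k/c)^2$, these inequalities give $V(t+8/c)\le V(t)/4$. Iterate this, and argue likewise for $-u$. We obtain $\tau=O(\log n)$ with $|\{|u|>\tau\}|\le Ck^2$.

Write $u=u_0+u_+-u_-$, where $u_\pm=(\pm u-\tau)_+$. The energies of the three pieces sum to at most one, and $|u_0|\le\tau$. Applying (3) to $u_0$ and Lemma 2 to $u_\pm$ gives
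$$\begin{aligned}
\operatorname{Var}_H(u)&\le\operatorname{Var}_H(u_0)+\|u_+\|_H^2+\|u_-\|_H^2+O(\tau k^{5/2})\\
&\le\lambda^{-1}E_H(u_0)+\tfrac4{27}k^3\big(E_H(u_+)+E_H(u_-)\big)+o(Z)\\
&\le(1+o(1))Z.\qquad∎
\end{aligned}$$

### Proof of Theorem 2

Let $\gamma(s)=(1+\mathrm i)s$. Let $\varphi_r(z)=z+O(1/z)$ map $\mathbb H\setminus\gamma[0,r]$ conformally onto $\mathbb H$. The Green function of the slit domain is $\Gamma_r(z,z')=\Gamma(\varphi_r(z),\varphi_r(z'))$. By (5), Loewner's equation reads
$$\partial_r\varphi_r=\frac{a(r)}{\varphi_r-\xi_r},\qquad a(r)=\frac{2r}{\sqrt3},\quad\xi_r\in\mathbb R.$$
For $r<s$, put $p_s(r)=-\operatorname{Im}\,(\varphi_r(\gamma(s))-\xi_r)^{-1}>0$. Differentiation gives
$$\partial_r\operatorname{Im}\varphi_r(\gamma(s))=-ap_s,\qquad\partial_r\Gamma_r(\gamma(s),\gamma(t))=-2ap_sp_t.$$
In particular, $\int_0^sap_s=s$.

The slit domain contains $\{z\in\mathbb H:|z|>\sqrt2\,r\}$, whose Green function is $\Gamma(z,z')-\Gamma(2r^2/\bar z,z')$. For $0<r<\min(s,t)$ and $s\ne t$, domain monotonicity therefore gives
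$$2\int_0^rap_sp_t\le\Gamma\big(\gamma(r^2/s),\gamma(t)\big)=\frac12\log\Big(1+\frac{2str^2}{(st-r^2)^2}\Big).$$
Since $(s-r)(t-r)\ge0$, we have $st-r^2\ge r(s+t-2r)$. Hence
$$2\int_0^rap_sp_t\le\frac12\log\Big(1+\frac{2st}{(s+t-2r)^2}\Big). \tag{13}$$
By passing to limits, (13) holds whenever $0\le r\le\min(s,t)$.

Let $\rho$ be the measure on $T$ with density $a(d)$ with respect to length. For $\zeta\in T$ at depth $s>0$, define $\Phi_\zeta=p_s(d)/s$ on the path from the root to $\zeta$, and $\Phi_\zeta=0$ elsewhere. Then $\int\Phi_\zeta\,d\rho=1$.

Suppose that $\zeta,\zeta'$ have depths $s,t$ and that their paths separate at depth $r$. Their images $z,z'$ satisfy
$$yy'\le st,\qquad|z-z'|^2\le2(s+t-2r)^2. \tag{14}$$
The kernel $\Gamma(z,z')/(yy')$ is strictly decreasing in each of the variables $yy'$ and $|z-z'|^2$. For $z,z'\in\mathbb H$, (13) and (14) thus yield
$$2\int\Phi_\zeta\Phi_{\zeta'}\,d\rho\le\frac{\Gamma(z,z')}{yy'}. \tag{15}$$

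Let $K=\eta(T)$, with the measure $\mu$ of (4). Using a Borel right inverse of $\eta$, lift $2y\,d\mu$ to a measure $\nu$ on $T$, and put $f=\int\Phi_\zeta\,d\nu(\zeta)$. Then $\int f\,d\rho=\operatorname{hcap}K$. By (15), and because $W_K=y$ on $K$,
$$\int f^2d\rho\le2\iint\Gamma\,d\mu\,d\mu=2\int y\,d\mu=\operatorname{hcap}K.$$
Cauchy–Schwarz gives $\operatorname{hcap}K\le\rho(T)$, which is the first inequality. The second follows by separating a longest branch: $\int_Td\le D^2/2+(\ell-D)D$.

Now suppose that $T=[0,\ell]$ and equality holds. Then $f=1$ almost everywhere, which forces $\ell\in\operatorname{supp}\nu$. Moreover, both inequalities in (14) are equalities $\nu\otimes\nu$-almost everywhere, and hence on all of $(\operatorname{supp}\nu)^2$.

Suppose that $s_0=\min\operatorname{supp}\nu>0$. Then $\mu$ is carried by $\{y\ge s_0\}$. The nonnegative function $y-W_K$ is harmonic in the strip $0<y<s_0$ and vanishes where the curve crosses it. It must vanish throughout the strip, contradicting $W_K\to0$ at infinity. Thus $0\in\operatorname{supp}\nu$ and $|\eta(\ell)-\eta(0)|=\sqrt2\,\ell$, which forces $\eta$ to be a diagonal. ∎

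### Proof of Lemma 3

Let $\mathcal G$ be the Dirichlet Green function of the lattice strip. Call $\mu$ a *charge on $S$* if it is a sum of zero-sum functions, each supported on the corners of one cell of $S$. The cell constraints say that $\langle\nabla w,\nabla\mathcal G\mu\rangle=\langle y,\mu\rangle$ for every such charge. By orthogonal projection,
$$P(S)=\max_\mu\big(2\langle y,\mu\rangle-\langle\mu,\mathcal G\mu\rangle\big), \tag{16}$$
and the minimizer is $w=\mathcal G\mu$ for an optimal $\mu$.

Write an optimal charge as $\mu_A+\mu_B$, and translate $\mu_B$ by $e$. The linear term in (16) is unchanged, since $\mu_B$ has sum zero. The function $\mathcal G\mu_A$ is harmonic at every corner of $B$, so the cross term is unchanged on average over $e$.

For the self-energy of $\mu_B$, take the Fourier transform in $x$. With $\cosh\omega=2-\cos\theta$,
$$\mathcal G(z,z')=\int_{-\pi}^\pi e^{\mathrm i(x-x')\theta}\,\frac{\cosh(\omega(m-|y-y'|))-\cosh(\omega(m-y-y'))}{2\sinh\omega\,\sinh(\omega m)}\,\frac{d\theta}{2\pi}.$$
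Horizontal shifts have no effect. Consider a vertical shift by $j\in\{-1,0,1\}$, and fix $\theta\ne0$. The first hyperbolic cosine contributes a term independent of $j$. The second contributes $-c_+e^{2\omega j}-c_-e^{-2\omega j}$, where $c_\pm$ are positive multiples of $|\sum\mu_Be^{\mathrm ix\theta\pm\omega y}|^2$.

This expression is concave in $j$, so the self-energy does not increase on average. Using the translated charges in (16) proves the lemma. ∎

### Proof of Proposition 1

*Reduction to grounded sets.* Let $Z_t$ be a simple random walk on $\mathbb Z^2$ started at $0$. Starting from $S_0=S$, translate all currently floating clusters by each step of the walk. Cells never collide, and a grounded cell never moves again. Almost surely the process reaches a set $S_\infty$ with no floating cluster.

Every set of at most $k$ cells has $P\le Ck^3$. To see this, take $w=y-\text{const}$ with $|w|\le k$ on the corners of each cluster, respecting the boundary condition, and $w=0$ elsewhere. By Lemma 3, $P(S_t)$ is therefore a bounded submartingale, and $P(S)\le\mathbb EP(S_\infty)$. The number $k'$ does not increase along the process. We may thus assume that every cluster is grounded.

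*Grounded sets.* Choose a spanning forest of $S$ for $*$-adjacency whose roots are exactly the cells in rows $1$ and $m$. In each tree, join the centers of adjacent cells by segments, and join the root vertically to its boundary line. A tree with $k_l$ cells gives a set $K_l$ as in Theorem 2, with length $k_l-\frac12$. Trees rooted in row $m$ are viewed upside down.

For the trees rooted in row $1$, let $W$ be the maximum of the potentials $W_K$ of the closed $2$-neighborhoods $K$ of the $K_l$. It equals $y$ on all these neighborhoods, and its energy is at most the sum of their energies. Multiply $W$ by a cutoff that equals one for $y\le2k$, vanishes for $y\ge m/4$, and is linear in $\log y$ in between. By Hardy's inequality $\int W^2/y^2\le4\int|\nabla W|^2$, this increases the energy by a factor of at most $1+o(1)$.

Extend the result oddly across $y=0$, and average it over the unit square centered at each corner. We obtain a lattice function that vanishes on $y=0$ and equals $y$ on the corners of the cells concerned. By Jensen's inequality, its energy is at most the continuous energy. Add the corresponding function for the upper trees, with the opposite sign. By (4) and (6),
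$$P(S)\le(1+o(1))\,\pi\sum_l\operatorname{hcap}K_l+O(k^{3/2}). \tag{17}$$
Theorem 2 gives $\operatorname{hcap}K_l\le k_l^2/\sqrt3$. Since $\sum(k_l-1)=k'$, we have $\sum k_l^2\le k'^2+2k$. This proves the upper bound.

*The diagonal.* Split each unit square into two triangles, interpolate an admissible $w$ linearly, and extend it by zero above the strip. The interpolant has the same energy as $w$. It vanishes on $\mathbb R$ and equals $y$ on a translate of $[0,(1+\mathrm i)k]$. By (4) and (5), its energy is at least $\kappa k^2$. ∎

### Proof of Proposition 2

Call a sequence of sets of at most $k$ cells *extremal* if $P\sim\kappa k^2$. By Proposition 1, such sets have $k-o(k)$ cells. We may pass to subsequences freely.

*Step 1: grounded extremal sets are nearly diagonal.* By (17) and Theorem 2, one tree has length $k-o(k)$, maximal depth $k-o(k)$, and capacity asymptotic to $k^2/\sqrt3$. Move its root to the origin and rescale by $1/k$.

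Along a subsequence, its longest branch converges uniformly to a $1$-Lipschitz curve $\eta:[0,1]\to\overline{\mathbb H}$. The whole tree lies within $o(1)$ of this curve. By (6), $\operatorname{hcap}\eta([0,1])\ge1/\sqrt3$, so $\eta$ is a diagonal by Theorem 2. The branch passes through $k-o(k)$ distinct cells at equally spaced times, which proves the claim.

*Step 2: extremal sets lie near one boundary line.* Let $h$ be an integer with $h/k\to\infty$ and $h/m\to0$. For an integer $t\in[h,m-h]$, let $k_-(t)$ count the cells in rows $j<t$, and let $k_+(t)$ count those in rows $j>t+1$.

Imposing $w=0$ on the line $y=t$ splits the strip into two strips, to which Proposition 1 applies. Thus, uniformly in $t$,
$$P(S)\le\kappa\big(k_-(t)^2+k_+(t)^2\big)+o(k^2).$$
For extremal $S$, one of $k_\pm(t)$ is therefore $k-o(k)$. The sign is the same for all $t$, because $k_-$ is nondecreasing and $k_+(t)+k_-(t+1)\le k$. Hence all but $o(k)$ cells lie within $h$ of one boundary line. After a reflection, it is the line $y=0$.

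*Step 3: grounding in a prescribed direction.* Fix a vector $v$ with positive vertical component. We claim that $S$ can be carried to a nearly diagonal set based on $y=0$, with all but $o(k)$ cells displaced by vectors within $o(k)$ of the ray $\mathbb R_+v$.

Run the process from the proof of Proposition 1. Let $\tau$ be the first time that $Z_t$ reaches height $2h$. Let $P^*\sim\kappa k^2$ be the supremum of $P$ over sets of at most $k$ cells. By optional stopping, the nonnegative variables $P^*-P(S_\tau)$ and $P^*-P(S_\infty)$ have means at most $P^*-P(S)=o(k^2)$.

For fixed $h/k$ and $\delta>0$, consider the event that the walk stays within $\delta k$ of the ray until time $\tau$. By Donsker's theorem, its probability is bounded away from zero. Let $h/k\to\infty$ and $\delta\to0$ sufficiently slowly. Markov's inequality then provides outcomes in this event for which both $S_\tau$ and $S_\infty$ are extremal.

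All but $o(k)$ cells of $S_\tau$ lie below height $3h$. By Step 2 applied to $S_\tau$, all but $o(k)$ lie below height $h$. These cells were grounded before time $\tau$, since otherwise they would have risen by $2h$. Their displacements are therefore within $o(k)$ of the ray. Step 1 applied to $S_\infty$ proves the claim.

*Step 4: comparing two directions.* First take $v=(0,1)$. After a horizontal translation and reflection, the rescaled counting measures of $S$ converge along a subsequence to a probability measure $\sigma$. It is carried by $\{0\le y\le x\le1\}$, and its $x$-marginal is uniform.

Next take $v=(1,\beta)$ with $0<\beta<1$. In the same rescaled coordinates, all but $o(k)$ cells move from $(x,y)$ to $(x+t,y+\beta t)+o(1)$, where $t\ge0$ depends on the cell. A positive fraction of the cells end below height $\beta$. For these, $t\le1+o(1)$, so all but $o(k)$ of them end at abscissa at most $2+o(1)$.

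The final diagonal therefore lies in $\{x\le3+o(1)\}$. Hence $t\le3+o(1)$ for all but $o(k)$ cells. The final heights are asymptotically uniform on $[0,1]$, so
$$\int y\,d\sigma\ge\tfrac12-3\beta=\int x\,d\sigma-3\beta.$$
Letting $\beta\to0$ shows that $y=x$ holds $\sigma$-almost everywhere. ∎

### Proof of Lemma 4

The bound on $\|\nabla w\|$ follows from Proposition 1. Expand $\mathcal G$ in a Fourier integral in $x$ and a sine series in $y$. For adjacent corners $z,z'$, both $\mathcal G(z,z)$ and $\|\mathcal G(\cdot,z)-\mathcal G(\cdot,z')\|^2$ are at most
$$\frac Cm\sum_{l=1}^{m-1}\int_{-\pi}^\pi\frac{d\theta}{\theta^2+(l/m)^2}\le C\log n.$$
The supremum bound follows from $|w(z)|^2\le\mathcal G(z,z)\|\nabla w\|^2$.

Write $w=\mathcal G\mu$ as in (16). Off the boundary lines, $\mu=\nabla^*\nabla w$ is supported on at most $4k$ corners, so its $\ell^1$ norm there is at most $Ck^{3/2}$. Choose a reference corner in each cluster, on the boundary line if the cluster is grounded. Write $z^\circ$ for the reference corner of the cluster of $z$. Floating clusters have total charge zero, so
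$$w=\sum_z\mu(z)\big(\mathcal G(\cdot,z)-\mathcal G(\cdot,z^\circ)\big),$$
where the sum is over the corners of $S$ off the boundary lines. Each $z^\circ$ is at most $2k$ steps from $z$. Therefore $\|w\|\le Ck^{5/2}\sqrt{\log n}\le C\varepsilon kn$.

For localization, choose $\chi(x)\in[0,1]$ equal to one for $|x-i_0|\le\delta n$ and to zero for $|x-i_0|\ge2\delta n$. Since $k=o(n)$, we can make $\chi$ constant across each column that meets $S$, with $|\nabla\chi|\le C/(\delta n)$. Let $w_1$ be the minimizer for the $o(k)$ cells of $S$ on which $\chi<1$. By Proposition 1, $\|\nabla w_1\|=o(k)$.

The function $\chi w+(1-\chi)w_1$ is admissible for $S$. Hence
$$\|\nabla w\|\le\|\chi\nabla w\|+\|\nabla w_1\|+\frac{C(\|w\|+\|w_1\|)}{\delta n}=\|\chi\nabla w\|+o(k).$$
Squaring proves the last assertion. ∎

### Proof of Theorem 3

Let $|S|\le k$ with $H=G-S$ connected, and let $w$ be the minimizer for $P(S)$. Normalize the Fiedler vector of $G$ as
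$$\psi(i,j)=-\lambda^{-1/2}\cos\frac{\pi(i-\frac12)}n,\qquad\|\psi\|^2=\frac N{2\lambda}.$$
Its increment from column $i$ to column $i+1$ is $g(i)=\sin(\pi i/n)$.

*Step 1: an almost divergence-free flow.* For a function $\phi$ on corners, define an edge function on $G$ by
$$\nabla^\perp\phi=\begin{cases}\phi(i,j)-\phi(i,j-1)&\text{on }(i,j)\to(i+1,j),\\ \phi(i-1,j)-\phi(i,j)&\text{on }(i,j)\to(i,j+1).\end{cases}$$
Put $F=g(i)\nabla^\perp w$ on both of these edges. Then $\|F\|^2\le P(S)$. By admissibility, $F=\nabla\psi$ on every edge incident to $S$.

The function $gw$ vanishes on the boundary of $[0,n]\times[0,m]$, so $\nabla^*\nabla^\perp(gw)=0$. The difference $R=F-\nabla^\perp(gw)$ vanishes on horizontal edges. On vertical edges it equals $(g(i)-g(i-1))\,w(i-1,j)$. By Lemma 4,
$$\nabla^*F=\nabla^*R,\qquad\|R\|\le C\varepsilon k,\qquad\|R\|_\infty\le Ck\sqrt{\log n}/n.$$

*Step 2: an energy identity.* Put $Q(u)=E_H(u)-\lambda\|u\|_H^2$. Let $v$ have sum zero on $H$, extend it by zero to $S$, and set $X=\|F+\nabla v\|_H$. Then $E_H(v)^{1/2}\le X+Ck$, and (2) gives
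$$\|v\|_\infty\le C\sqrt{k+\log n}\,(k+X).$$
Treating the edges of $H$ and the at most $4k$ other edges separately, we get $|\langle R,\nabla v\rangle|\le C\varepsilon k(k+X)$.

Since $L\psi=\lambda\psi$, and $F=\nabla\psi$ on the removed edges,
$$Q(\psi)=\|F\|_H^2-\|F\|^2+\lambda\sum_S\psi^2,\qquad Q(\psi,v)=\langle F,\nabla v\rangle_H-\langle R,\nabla v\rangle.$$
Here $Q(\cdot,\cdot)$ is the bilinear form of $Q$. As $\lambda\psi^2\le1$, it follows that
$$Q(\psi+v)=-\|F\|^2+X^2-\lambda\|v\|^2+O\big(k+\varepsilon k(k+X)\big). \tag{18}$$

*Step 3: upper bound on the loss.* Suppose in addition that $v\perp\psi$. Let $\Pi$ be the orthogonal projection onto $\{1,\psi\}^\perp$. Then
$$v=\Pi L^+\nabla^*(F+\nabla v-R),\qquad\|\Pi L^+\nabla^*\|=\lambda_3(G)^{-1/2}.$$
Use this operator bound for $R$ and for the part of $F+\nabla v$ on $H$. Use the single-edge bound of Lemma 1 on the removed edges. This gives
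$$\sqrt\lambda\,\|v\|\le(1-c)X+C\varepsilon(k+X).$$

By (18), $Q(\psi+v)\ge-B$, where $B=\|F\|^2+C(k+\varepsilon k^2)$ does not depend on $v$. By homogeneity and continuity, $Q(a\psi+v)\ge-a^2B$ for every real $a$.

We may assume $\lambda_2(H)\le\lambda$. Add a constant to a Fiedler vector of $H$ so that it takes the form $u=a\psi+v$, with $v\perp1,\psi$ on $H$. Then
$$(\lambda-\lambda_2(H))\|u\|_H^2\le-Q(u)\le a^2B,\qquad\|u\|_H^2\ge a^2\|\psi\|_H^2.$$
Since $\lambda\|\psi\|_H^2\ge N/2-k$, Proposition 1 yields
$$1-\frac{\lambda_2(H)}\lambda\le\frac2N\big(\|F\|^2+o(k^2)\big)\le\frac2N\big(\kappa k^2+o(k^2)\big). \tag{19}$$

*Step 4: the diagonal attains the bound.* Let $S=\{(\lfloor n/2\rfloor+j,j):1\le j\le k\}$. Then $H$ is connected. Each bounded face of $H$ is a four-cycle around a corner at which $w$ is harmonic. Thus $\nabla^\perp w$ has zero circulation in $H$, and there is a zero-sum $v$ with $\nabla v=-\nabla^\perp w$ on $H$.

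By Lemma 4, the energy of $w$ is concentrated where $g$ is close to one. Hence $X=o(k)$ and $\|F\|^2=P(S)+o(k^2)$. By (18) and Proposition 1,
$$Q(\psi+v)\le-\kappa k^2+o(k^2).$$
Moreover, $\|v\|\le Cnk\sqrt{k+\log n}=o(\|\psi\|)$. The sum of $\psi+v$ over $H$ has modulus at most $k\lambda^{-1/2}$. Therefore
$$\lambda\operatorname{Var}_H(\psi+v)=\lambda\|\psi+v\|_H^2+o(1)\sim N/2.$$
The test function $\psi+v$ gives $1-\lambda_2(H)/\lambda\ge(2\kappa-o(1))k^2/N$. Together with (19), this proves the asymptotic formula.

*Step 5: shape and position.* Suppose that $S$ attains the formula. By (19), $\|F\|^2\sim P(S)\sim\kappa k^2$. By Proposition 2, $S$ is nearly diagonal with some foot $i_0$, which lies within $O(k)$ of $[0,n]$. Lemma 4 then gives
$$\|F\|^2\le\sin^2(\pi i_0/n)\,\kappa k^2+o(k^2).$$
Hence $i_0=n/2+o(n)$. ∎

## References

[1] V. Krishnan and S. Martínez, Identification of critical nodes in large-scale spatial networks, arXiv:1710.00796.

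[2] M. Fiedler, Algebraic connectivity of graphs, *Czechoslovak Math. J.* 23 (1973).

[3] S. Kirkland, Algebraic connectivity for vertex-deleted subgraphs, and a notion of vertex centrality, *Discrete Math.* 310 (2010).

[4] S. Ozawa, Spectra of domains with small spherical Neumann boundary, *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 30 (1983).

[5] V. Felli, L. Liverani and R. Ognibene, On the splitting of Neumann eigenvalues in perforated domains, arXiv:2601.13129.

[6] S. Bahmani, J. Romberg and P. Tetali, Algebraic connectivity under site percolation in finite weighted graphs, arXiv:1612.05986.

[7] I. Benjamini and E. Mossel, On the mixing time of a simple random walk on the super critical percolation cluster, *Probab. Theory Related Fields* 125 (2003).

[8] D. Eppstein, Grid minors in damaged grids, arXiv:1303.1136.

[9] J. Przybyło and A. Żak, Largest component and node fault tolerance for grids, *Electron. J. Combin.* 28 (2021), P1.44.

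[10] B. Schweizer, The low-frequency spectrum of small Helmholtz resonators, *Proc. R. Soc. A* 471 (2015).

[11] G. Brightwell and P. Winkler, Maximum hitting time for random walks on graphs, *Random Structures Algorithms* 1 (1990).

[12] S. G. Aksoy, F. Chung, M. Tait and J. Tobin, The maximum relaxation time of a random walk, arXiv:1804.05500.

[13] S. Lalley, G. Lawler and H. Narayanan, A geometric interpretation of half-plane capacity, arXiv:0909.0488.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] S. Earnshaw, On the nature of the molecular forces which regulate the constitution of the luminiferous ether, *Trans. Cambridge Philos. Soc.* 7 (1842).

[16] Á. Timár, Boundary-connectivity via graph theory, arXiv:0711.1713.

[17] G. F. Lawler, *Conformally Invariant Processes in the Plane*, American Mathematical Society, 2005.
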